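# Which Differential Equations a Symplectic Neural Flow Can Solve in the Mean, and at What Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A `SympFlow` is a composition of time-dependent position and momentum shears. Its unsupervised training uses two mean errors: the residual of a differential equation, and the mismatch between the network's own shadow Hamiltonian and a target. We determine when these errors can be made arbitrarily small. We work in $L^r$, $1\le r<\infty$, on a finite time interval and a compact domain of initial conditions, with unrestricted widths and weights.

The residual of a $C^1$ equation can be driven to zero if and only if the Jacobian determinant of its flow never drops below one. In that case, the shadow Hamiltonian can simultaneously approach any continuous function, at a depth independent of the accuracy. With at least two degrees of freedom, 71 layers suffice for the mean-square loss, whatever the equation, dimension and time horizon. With one degree of freedom, a depth linear in the horizon times the Lipschitz constant suffices, and the harmonic oscillator requires this growth.

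## 1 Introduction

Neural networks can be trained to represent the whole solution map of a differential equation. For Hamiltonian systems it is natural to make that map symplectic by construction. The `SympFlow` of Canizares, Murari, Schönlieb, Sherry and Shumaylov [1] does so with shears whose potentials take time as an input. The network is then the exact flow of a computable shadow Hamiltonian, which is proposed both as a regularizer and as a model of the underlying physics.

The theory in [1] has two parts. Sufficiently deep networks approximate Hamiltonian flows uniformly, and networks with uniformly small losses nearly conserve energy. Neither result says that the losses can be small, because both losses involve time derivatives of the network. It was also left open what the Hamiltonian matching term contributes, and what the shadow Hamiltonian of a well-fitted network reveals about the system.

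This paper describes exactly which pairs of a vector field and a target Hamiltonian can be fitted in the mean. The only constraint is one half of Liouville's theorem: the flow must not compress volume below its initial value. The field need not be Hamiltonian, and the target need not be related to it. Moreover, everything that can be fitted at all can be fitted at a fixed depth.

### 1.1 Outline of the paper

Section 2 recalls the architecture and its losses. Section 3 states the theorems and outlines the main proof. Section 4 applies them to three standard systems, and Section 5 discusses their limits. Complete proofs are in Appendices A–C.

### 1.2 Related Work

**Universality of symplectic networks.** Density of shear compositions goes back to Turaev [2]. Berger and Turaev [3] extend it to analytic maps and families of maps. Network versions appear in [1, 4, 5], and a conformally symplectic version in [6]. In these results the depth grows with the accuracy; the construction in [1] uses $N^3$ layers for an error of order $1/N$. Janik and Benner [7] also approximate time derivatives, for separable Hamiltonians and with growing depth. They point out that such networks have a separable generator at $t=0$. He [8] reports experiments in which widening a shear network of fixed depth did not reduce its error.

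**Approximation in the mean.** Symplectic and volume-preserving maps are flexible in measure [9, 10]. Approximation by rearranged cubes is due to Lax [11] and, for paths with control of the kinetic energy, to Shnirelman [12]. Three ill-conditioned affine coupling layers approximate probability distributions [13]. Eliashberg and Polterovich [14] showed that $L^r$ norms of Hamiltonians give degenerate distances, which anticipates the freedom we find in the shadow Hamiltonian. To our knowledge, no earlier result controls the residual or the generator of a symplectic network at fixed depth for general targets.

**Borrowed techniques.** We use Kolmogorov's device of shifted grids and cell labels [15], and Gordon's Boolean sums [16]. The planar lower bound uses the averaged winding argument of Shnirelman [12] and of Gambaudo and Lagrange [17].

### 1.3 Main contributions

For integral losses and unrestricted widths, we prove the following.

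- The residual has infimum zero exactly when the flow has Jacobian determinant at least one.
- In that case the residual places no constraint on the $L^r$ limit of the shadow Hamiltonian.
- For $d\ge2$ degrees of freedom, both mean-square losses can then be made arbitrarily small with 71 layers. This covers non-separable and time-dependent Hamiltonians.
- For $d=1$ the depth is still independent of the accuracy, and its worst-case growth with the horizon is exactly linear.

## 2 Methodology

Let $n=2d$, write $x=(q,p)\in\mathbb R^n$, and let $\mathbf J(q,p)=(p,-q)$. Fix $T>0$ and a nonempty compact set $\Omega\subset\mathbb R^n$ that is the closure of its interior. We consider
$$\dot x=v(t,x),\qquad v\in C^1([0,T]\times\mathbb R^n;\mathbb R^n),$$
and assume that solutions starting in $\Omega$ exist on $[0,T]$. The flow $\phi_t$ is then defined on a neighborhood of $\Omega$. Let $\ell_v$ be a Lipschitz constant of $v(t,\cdot)$, uniform in $t$, on some neighborhood of $\bigcup_t\phi_t(\Omega)$.

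### 2.1 The `SympFlow` architecture

The *kick* and the *drift* with potential $V$ are the shears
$$(q,p)\mapsto(q,\,p-\nabla V(q)),\qquad (q,p)\mapsto(q+\nabla V(p),\,p).$$
A layer is a kick followed by a drift. A `SympFlow` with $L$ layers is a composition $\psi_t=S^{2L}_t\circ\dots\circ S^1_t$, where $S^i_t$ has potential $V^i(t,\cdot)-V^i(0,\cdot)$ and each $V^i$ is smooth. Thus $\psi_0=\mathrm{id}$, and each $\psi_t$ is symplectic and preserves volume.

### 2.2 The Hamiltonian of the `SympFlow`

The shadow Hamiltonian is defined by $\mathcal H(S^i)=\partial_tV^i$ and the composition rule
$$\mathcal H(\psi\circ\chi)(t,x)=\mathcal H(\psi)(t,x)+\mathcal H(\chi)(t,\psi_t^{-1}(x)).\tag{1}$$
The exact flow of $\mathcal H(\psi)$ is $\psi$ [1].

### 2.3 Training the `SympFlow`

Fix $1\le r<\infty$. For a continuous target $F:[0,T]\times\mathbb R^n\to\mathbb R$, set
$$\mathcal L_1(\psi)=\int_0^T\!\!\int_\Omega|\partial_t\psi_t(x)-v(t,\psi_t(x))|^r\,dx\,dt,\qquad
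\mathcal L_2(\psi)=\int_0^T\!\!\int_\Omega|\mathcal H(\psi)-F|^r\,dx\,dt .$$
For $r=2$, $v=\mathbf J\nabla H$ and $F=H$, these are, up to normalization, the expected residual and matching losses of [1] under uniform collocation. We write $\mathcal L_1(\psi;U)$ when $\Omega$ is replaced by $U$, and use this notation for any $C^1$ path of maps.

## 3 Theoretical analysis of the training loss

Define
$$L_*=\begin{cases}10\min\{d,\lfloor 2r\rfloor\}+31,& d\ge2,\\[2pt] \lceil 320(1+T\ell_v)\rceil,& d=1.\end{cases}$$

**Theorem 1 (Characterization and depth).** *In the setting of Section 2, the following are equivalent.*

*(a) $\det D\phi_t(x)\ge1$ for all $t\in[0,T]$ and $x\in\Omega$.*

*(b) The infimum of $\mathcal L_1$ over `SympFlow`s of all depths is zero.*

*(c) For every continuous $F$ and every $\varepsilon>0$, there is a `SympFlow` $\psi$ with $L_*$ layers, whose potentials are $\tanh$ networks with one hidden layer, such that $\mathcal L_1(\psi)+\mathcal L_2(\psi)<\varepsilon$.*

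*Outline of the proof of Theorem 1.* The main implication is (a)$\Rightarrow$(c). It has six steps.

1. Set up rules for translating many cubes with few shears.
2. Push almost all of $\Omega$ into a union of disjoint cubes, so that the motion between the cubes contributes negligibly to the residual.
3. Approximate the flow, with its velocity, by a collision-free motion of rigid cubes. This step uses (a).
4. Realize exactly, at fixed depth, motions that alternate between positions and momenta.
5. Cancel the velocity error of this alternation with a fixed number of further shears.
6. Prescribe the shadow Hamiltonian with potentials that are constant on the cubes.

Appendix A gives the details, Appendix B supplies the additional argument for $d=1$, and Appendix C proves (b)$\Rightarrow$(a). The implication (c)$\Rightarrow$(b) is immediate.

Hamiltonian flows have determinant one, which gives the following.

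**Corollary 1.** *Let $d\ge2$, $r=2$ and $v=\mathbf J\nabla_xH$ with $H\in C^2([0,T]\times\mathbb R^n)$, and suppose that solutions from $\Omega$ exist on $[0,T]$. Then `SympFlow`s with 71 layers make the full training loss, with $F=H$, arbitrarily small. For any other continuous $F$, there are also `SympFlow`s with 71 layers whose residuals tend to zero and whose shadow Hamiltonians converge to $F$ in $L^2([0,T]\times\Omega)$.*

The dependence on the horizon for $d=1$ cannot be removed.

**Theorem 2 (Planar lower bound).** *Let $d=1$ and $v(x)=\mathbf Jx$. Every `SympFlow` with $L$ layers satisfies*
$$\left(\frac{\mathcal L_1(\psi)}{T|\Omega|}\right)^{1/r}\ge\frac14\sqrt{\frac{|\Omega|}{\pi}}\left(1-\frac{2\pi L}{T}\right).$$

We prove Theorem 2 in Appendix C.

**Remark 1.** The restriction $r<\infty$ is necessary at every depth. By (1), $\mathcal H(\psi)(0,\cdot)$ is a function of $q$ plus a function of $p$, as observed in [7] for related networks. For $H=q\cdot p$, the uniform residual is therefore bounded away from zero. In particular, Theorem 1 does not supply the uniform hypotheses of the energy estimate in [1].

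**Remark 2.** Fitting non-Hamiltonian fields does not contradict symplectic rigidity, because the maps are not claimed to converge uniformly. Our networks open thin channels in $\Omega$ and fill them with points from outside. The residual does not sample those points, and their motion restores symplecticity.

## 4 Examples

**Simple harmonic oscillator.** Here $d=1$ and $\ell_v=1$. The least depth at which the loss has infimum zero lies between $T/2\pi$ and $\lceil320(1+T)\rceil$. For two uncoupled copies, 51 layers suffice for every $T$.

**Damped harmonic oscillator.** The system $\dot q=p$, $\dot p=-q-\lambda p$ has $\det D\phi_t=e^{-\lambda t}$. For $\lambda>0$, its residual in the physical phase space is bounded away from zero uniformly in the depth. Some change of architecture, such as those in [1, 6], is therefore necessary. For $\lambda<0$ the system is not Hamiltonian either, yet its residual has infimum zero.

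**Hénon–Heiles system.** Here $d=2$, so 51 layers suffice on any horizon on which the solutions from $\Omega$ exist, including chaotic ones.

## 5 Conclusions and further work

In integral norms, the residual detects only the volume inequality (a), and the matching term is independent of it. Thus a small residual, without control of the weights, neither certifies that a system is Hamiltonian nor identifies its energy. By contrast, penalizing $\nabla_x\mathcal H(\psi)-\nabla_xH$ at fixed points of a connected Lipschitz domain controls $\mathcal H(\psi)-H$ up to a function of time, by the Poincaré inequality.

These are existence results. We give no bounds on widths or weights and make no claim about what gradient descent finds. The constant 71 has not been optimized. It would be interesting to know what depth is needed when $\Omega$ must remain invariant under the network.

## Appendix A. Proof of Theorem 1: (a) implies (c)

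All cubes are closed and axis-parallel. Fix $I=[-R,R]$ with $\Omega\subset[-R+1,R-1]^n$.

### Step 1: Words and translations of cubes

A *word* of length $\ell$ is a composition of $\ell$ shears, recorded together with their smooth potentials. In a *moving word*, the potentials depend smoothly on parameters and the types of the shears are fixed. Inversion and conjugation by a homothety preserve length.

Adjacent shears of the same type can be merged by adding their potentials, which changes neither the map nor $\mathcal H$. Hence a moving word of length $\ell$ whose potentials vanish at $t=0$ is a `SympFlow` with at most $\lfloor\ell/2\rfloor+1$ layers. It is *idle until* $t_0$ if its potentials vanish for $t\le t_0$.

A word is *null* if merging shears and deleting zero potentials reduces it to the empty word. Multiplying all potentials by a common factor preserves nullity. We can therefore *switch a null word on or off* in any time interval, while its map stays the identity and its Hamiltonian stays zero. Successive deformations are always run with smooth time changes that are stationary near their endpoints.

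A word *carries* the cubes $y_j+C$ to $y_j'+C$ if it sends $y_j+\xi$ to $y_j'+\xi$ for all $\xi\in C$. Write $y_j=(q_j,p_j)$. If the cubes have disjoint $q$-projections, the kick with potential
$$-\sum_j\chi(q-q_j)\,b_j\cdot q\tag{2}$$
gives them arbitrary momentum shifts $b_j$. Here $\chi$ equals one near the projection of $C$ and has slightly larger support. Cubes with identical projections can be shifted together. The same holds for drifts.

**Lemma 1 (Moving within rows).** *Let $y_j=(q_j,p_j)$ and $y_j'=(q_j',p_j)$ be finitely many points depending smoothly on a parameter in a compact set. Suppose the labels are partitioned into rows such that:*

- *cubes $y_j+C$ in different rows have disjoint $p$-projections;*
- *within a row, the cubes $y_j+C$ have disjoint $q$-projections, and so do the cubes $y_j'+C$.*

*Then a moving word of length 5 carries $y_j+C$ to $y_j'+C$, and it is null whenever $y=y'$.*

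*Proof.* Let $K$ be large. A drift shifts the $i$th row by $iKe_1$; its potential is assembled from smooth cutoffs that separate the rows. All $q$-projections are now disjoint. A kick of the form (2) shifts the momentum of cube $j$ by $jKe_1$, making all $p$-projections disjoint. A drift of the analogous form shifts cube $j$ by $q_j'-q_j$.

The $q$-projections are again disjoint. A kick (2), with the same $\chi$ and the new centers, removes the momentum shifts. Finally, invert the first drift. If $y=y'$, the middle potential vanishes and the others cancel in pairs. ∎

Exchanging $q$ and $p$ gives a version for columns.

### Step 2: Emptying the gaps

Let $\sigma:\mathbb R\to\mathbb R$ be smooth, bounded and nondecreasing. Suppose it is constant on each of finitely many intervals, called plateaus, with values at least $g$ apart. Choose a smooth $\varrho$, with values between $\inf\sigma$ and $\sup\sigma$, that equals each plateau value within distance $g/3$ of that value. For $s\ge0$, put $\sigma_s=\sigma\circ(\mathrm{id}+s\sigma)^{-1}$.

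Given $R'>0$, let $K=3R'/g$. Applying functions entrywise, define a word $X_s:(q,p)\mapsto(Q,P)$ of length 3 by
$$p'=p+K\sigma(q),\qquad Q=q+s\varrho(p'/K),\qquad P=p'-K\sigma_s(Q).\tag{3}$$
The word $X_0$ is null. If all entries of $q$ lie in plateaus and $|p|_\infty\le R'$, then
$$X_s(q,p)=(q+s\sigma(q),\,p).\tag{4}$$
Let $Y_s$ be the same word with $q$ and $p$ exchanged. Differentiating the definition of $\sigma_s$ gives
$$\partial_s\sigma_s=-\sigma_s\sigma_s',\qquad 0\le\sigma_s'\le\min\{\|\sigma'\|_\infty,1/s\}.\tag{5}$$

**Lemma 2 (Emptying the gaps).** *There is $C_0=C_0(d,r,R,v)$ such that, for every compact neighborhood $\Omega'$ of $\Omega$ and every $t_0\in(0,T)$, some $\kappa_0>0$ has the following property.*

*Let $\Sigma\subset I$ be a finite union of at least two closed intervals, separated by gaps of length at least $g>0$, with $\kappa:=|I\setminus\Sigma|\le\kappa_0$. Let $\Theta$ be a `SympFlow` idle until $t_0$. Then there is a `SympFlow` $E$ of length 6, idle near $t=0$ and with potentials constant in time for $t\ge t_0$, such that*
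$$\mathcal L_1(\Theta\circ E)\le\mathcal L_1(\Theta;\Omega'\cap\Sigma^n)+C_0t_0,\qquad 
\sup_{[0,T]\times\Omega}|\mathcal H(E)|\le\frac{C_0\kappa^2}{g\,t_0}.$$

*Proof.* Let $J_k$ be the intervals of $\Sigma$, and let $c_k\in[0,\kappa]$ be the length of the part of $I\setminus\Sigma$ to the left of $J_k$. The intervals $J_k-c_k$ tile $[-R,R-\kappa]$. Take $\kappa_0<1$.

Shorten each of these tiles by a small $\nu$ at both ends. Use the results as plateaus of a function $\sigma$ with plateau values $c_k$, range in $[0,\kappa]$ and $\sigma'\le1/\nu$. Take $R'=R$. Neither $K$ nor $\varrho$ needs to depend on $\nu$.

During $(0,t_0)$, switch on $Y_0\circ X_0$, raise the parameter of $X$ to one, and then raise that of $Y$ to one. Fix an integer $k>r$. For each rise use $s=b(t)^k$, where $b$ increases smoothly from 0 to 1 and $\dot b\le C/t_0$. This defines $E$.

Call $x\in\Omega$ *good* if all its coordinates lie in plateaus. By (4), a good point moves by at most $\sqrt n\,\kappa$, at speed at most $C\kappa/t_0$, and ends in $\Sigma^n$. For small $\kappa_0$, it stays in $\Omega'\cap I^n$ and has speed at most one. Good points thus contribute at most $Ct_0$ before time $t_0$. Since $E_{t_0}$ preserves volume, they contribute at most $\mathcal L_1(\Theta;\Omega'\cap\Sigma^n)$ afterwards.

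The other points have measure $O(\nu)$. Under $E$ they stay in a bounded set independent of $\nu$, so they contribute $O(\nu)$ after $t_0$. Before $t_0$, (3) and (5) bound their speed by a constant independent of $\nu$ times
$$s^{1-1/k}\bigl(1+\min\{1/\nu,1/s\}\bigr)\le1+\nu^{-1/k}.$$
Their total contribution is $O(\nu^{1-r/k})$, which is below $t_0$ for small $\nu$.

For the Hamiltonian, evaluate (1) at $(Q,P)\in I^n$. Then $|p'|_\infty\le R+K\kappa$. The $s$-derivatives of the second and third potentials in (3) are at most $d\kappa(R+K\kappa)$ and $dK\kappa^2/2$ in absolute value, the latter by (5). Since $K=3R/g$, $g\le\kappa$ and $\dot s\le C/t_0$, the bound follows. The same argument applies to $Y$. ∎

### Step 3: Approximation by rigid cubes

**Lemma 3 (Reshaping a block).** *Let $0<a<a_1<1/2$. Let $M:[0,T]\to SL_n(\mathbb R)$ be continuous and equal to the identity on $[0,2t_0]$. For odd $N$, divide $[-a,a]^n$ into cells of side $h=2a/N$, and place in each a concentric cube of side $2ah$.*

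*For all large odd $N$, there is a smooth motion $\xi_k(t)$ of the centers, at rest on $[0,t_0]$, that keeps the cubes disjoint and inside $M(t)[-a_1,a_1]^n$. If $d=1$, the cubes can be numbered so that the momentum of $\xi_k(t)$ is nondecreasing in $k$ at every time.*

*Proof.* It suffices to find a continuous motion, starting after $3t_0/2$, with the inclusion strict. A slight mollification then preserves all requirements.

*The case $d\ge2$.* By Gaussian elimination, a matrix in $SL_n$ near the identity is a product of boundedly many elementary matrices near the identity. Here a diagonal block $\operatorname{diag}(\mu,1/\mu)$ takes four factors with entries $O(|\mu-1|^{1/2})$ off the diagonal.

We may therefore approximate $M$ uniformly by a finite succession of motions $\xi_\alpha\mapsto\xi_\alpha+sc\,\xi_\beta$, where $s\in[0,1]$ and $\alpha\ne\beta$ are coordinate indices. Replace each by the motion that slides every line of cubes in direction $e_\alpha$ by $sh\lfloor c\xi_\beta/h\rfloor$. The cubes remain disjoint and return to the lattice $h\mathbb Z^n$ after each slide. The accumulated error is $O(h)$.

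*The case $d=1$.* Fix $a'\in(a,a_1)$. Let $U_t$ grow concentrically from $[-a,a]^2$ to $[-a',a']^2$ during $[3t_0/2,2t_0]$, and equal $M(t)[-a',a']^2$ afterwards. Cut a small fixed fraction of the height off the top and bottom of $U_t$, so that for $t\ge2t_0$ the remaining area exceeds $4a^2$ by a positive constant.

Let $q_t^-(p)<q_t^+(p)$ describe the sides of the truncated set, extended as constants above and below it. They are uniformly continuous in $(t,p)$, and their difference is bounded below.

Form a serpentine track with horizontal segments at heights $ih$, $i\in\mathbb Z$. Join heights $ih$ and $(i+1)h$ vertically, at $q_t^+(ih)$ for even $i$ and at $q_t^-(ih)$ for odd $i$. Parametrize the track by signed length from the origin, counting each vertical segment as $\vartheta h$, where $0<\vartheta<1-2a$. The initial centers lie on the track, with parameters at least $h$ apart. Keep these parameters fixed as the track moves. Height is nondecreasing along the track, which gives the required numbering.

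Two centers whose heights differ by less than $h$ lie on one horizontal segment or on its two attached vertical segments. Their horizontal distance is then at least $(1-\vartheta)h>2ah$. So the cubes stay disjoint.

The parameters have absolute value at most $(2a^2+o(1))/h$. For $t\ge2t_0$, the area condition and central symmetry show that each half of the track is longer than this before it leaves the truncated range of heights. Hence the cubes stay within $o(1)$ of $U_t$. For $t\le2t_0$, the rows only lengthen, so the heights stay in $[-a,a]$. ∎

**Lemma 4 (Rigid cubes).** *Assume (a) and let $\varepsilon>0$. For every sufficiently small $t_0$, there is a compact neighborhood $\Omega'$ of $\Omega$ such that the following holds for every $\kappa_0>0$.*

*There is a finite union $\Sigma_0\subset I$ of disjoint closed intervals of equal length with $|I\setminus\Sigma_0|<\kappa_0$. There is also a smooth motion $z_i(t)+C$ of some cubes of $\Sigma_0^n$, including all that meet $\Omega'$. The cubes stay disjoint, rest on $[0,t_0]$, and satisfy*
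$$\sum_i\int_0^T\!\!\int_C|\dot z_i(t)-v(t,z_i(t)+\xi)|^r\,d\xi\,dt<\varepsilon.\tag{6}$$

*Proof.* Let $b$ rise smoothly from 0 to 1 during $[t_0,2t_0]$, with $0\le\dot b\le2/t_0$. Let $\theta$ be smooth and zero on $[0,2t_0]$, with $0\le\dot\theta\le1$, and $\dot\theta=1$ on $[3t_0,T]$. Put
$$\Gamma_t=(1+t_0b(t))\,\phi_{\theta(t)}.\tag{7}$$
On a fixed small compact neighborhood of $\Omega$, the residual of $\Gamma$ tends to zero with $t_0$. By (a), there is a smaller compact neighborhood $\Omega''$ on which $\det D\Gamma_t\ge1$ for all $t$. Choose $\Omega'$ inside the interiors of $\Omega''$ and $I^n$.

Take $a<a_1<a_2<a_3<1/2$, with $a$ close to $1/2$. The paths
$$M_x(t)=(\det D\Gamma_t(x))^{-1/n}D\Gamma_t(x),\qquad x\in\Omega'',$$
form a compact family. Apply Lemma 3 to a sufficiently fine finite subset, with one common $N$. We obtain finitely many motions such that, for each $x$, one of them stays in $M_x(t)[-a_2,a_2]^n$.

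For small $\rho$, let $x_j$ be the points of $\rho\mathbb Z^n$ whose centered lattice cells meet $\Omega'$, and let $\xi^j_k$ be the motion assigned to $x_j$. Scale its cubes by $\rho$ and give them centers
$$z_{jk}(t)=\Gamma_t(x_j)+\rho\,\xi^j_k(t).\tag{8}$$
Since $\det D\Gamma_t\ge1$, the $j$th block lies in
$$\Gamma_t(x_j)+\rho D\Gamma_t(x_j)[-a_2,a_2]^n\subset\Gamma_t\bigl(x_j+\rho[-a_3,a_3]^n\bigr).\tag{9}$$
The inclusion holds for small $\rho$ by uniform differentiability of $\Gamma_t^{-1}$. The sets on the right are disjoint, so all cubes are disjoint.

Only finitely many motions occur, so $\dot z_{jk}=\partial_t\Gamma_t(x_j)+O(\rho)$. The left side of (6) is therefore at most $\mathcal L_1(\Gamma;\Omega'')+o(1)$. Finally, the initial cubes belong to a product set $\Sigma_0^n$ with $|I\setminus\Sigma_0|\le2R(1-4a^2)+2\rho$. ∎

### Step 4: Exact realization of alternating motions

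A smooth motion $y_j(t)$ of finitely many distinct points has *cost* at most $c$ if a moving word $W_t$ of length $c$ carries fixed cubes $\bar y_j+C$ to $y_j(t)+C$, for some small cube $C$ centered at zero.

If the momenta $p_j(t)$ are distinct at all times, the cost is at most 2. Indeed, start from points with distinct positions, set the momenta by a kick, and set the positions by a drift.

**Lemma 5 (Transport of points).** *For $d\ge2$, every such motion has cost at most 3.*

*Proof.* For a pair of labels, let $(\Delta q,\Delta p)$ be their difference. Consider the pairs $(t,B)$, with $B$ a symmetric matrix, satisfying $\Delta p(t)+B\Delta q(t)=0$. At a solution $\Delta q\ne0$, so $B\mapsto B\Delta q$ is onto. The solutions thus form a manifold of codimension $d\ge2$, and their projection to the symmetric matrices has measure zero.

For almost every $B$, the linear kick $U(q,p)=(q,p+Bq)$ therefore makes the momenta distinct at all times. Conjugate the resulting word of length 2 by $U$. It still translates small cubes, and two adjacent kicks merge. ∎

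Fix $\delta>0$ and $0<a<1/2$. A *pixel* is a translate of $\delta[-a,a]^n$. A *zigzag* is a smooth motion of finitely many disjoint pixels, consisting of finitely many alternating pauses and moves. During a pause, the centers rest on $\delta\mathbb Z^n$. During a move, either all momenta or all positions are constant.

**Lemma 6 (Realizing a zigzag).** *Suppose a zigzag begins with a pause extending beyond $t_0$, and its centers have cost at most $c$. Then a `SympFlow` $Z$ of length $2c+18$, idle until $t_0$, carries every pixel along the zigzag.*

*Proof.* Let $W_t$ realize the motion of the centers $(q_j(t),p_j(t))$. For large $\Lambda$, the word $\widehat W_t=\Lambda W_t(\cdot/\Lambda)$ translates cubes as large as a pixel.

In (3), take $\sigma=\delta k$ on $\delta[k-a,k+a]$ for all relevant integers $k$, and take $R'$ large. Write $X^\lambda=X_{\lambda-1}$ and $Y^\mu=Y_{\mu-1}$. By (4), $X^\lambda$ translates a pixel so as to multiply the position of its center by $\lambda$, provided that position is on the lattice. Its momentum need not be on the lattice. The same holds for $Y^\mu$ with the roles exchanged. Set
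$$Z_t=(X^\lambda)^{-1}\circ(Y^\mu)^{-1}\circ S\circ\widehat W_t\circ\widehat W_0^{-1}\circ Y^\Lambda\circ X^\Lambda .$$
The four rightmost factors bring pixel $j$ to the center $(\Lambda q_j(t),\Lambda p_j(t))$. The word $S$ will carry it to $(\lambda q_j(t),\mu p_j(t))$.

In the middle of each pause, take $\lambda=\mu=\Lambda$ and give $S$ zero potentials. In the first pause the whole word is then null, so we switch it on just after $t_0$.

Consider a move with constant momenta, and group the pixels into rows of equal momentum. Within a row the $q$-projections are disjoint, and they remain so when the centers are multiplied by any $\lambda\ge1$. Lemma 1 therefore supplies $S$ for $\mu=\Lambda$ and $1\le\lambda\le\Lambda$, null at $\lambda=\Lambda$.

Before the move, switch $S$ on and lower $\lambda$ to one. The output pixels do not move, since their centers are on the lattice. During the move, $X^1$ is the identity and the momenta stay on the lattice, so $Z_t$ gives the prescribed output. Afterwards, raise $\lambda$ to $\Lambda$ and switch $S$ off.

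Moves with constant positions are symmetric. Both versions of $S$ fit into one alternating word of length 6. The total length is $6+6+2c+6$. ∎

### Step 5: Correction of the velocities

Put $m=\min\{d,\lfloor2r\rfloor\}+1$.

**Lemma 7 (Prescribing an initial velocity).** *For $G\in C_c^\infty(\mathbb R^n)$, a compact set $B$ and $\eta>0$, there is a moving word $A_s$ of length $20m+2$, null at $s=0$, such that*
$$\bigl\|\partial_sA_s|_{s=0}-\mathbf J\nabla G\bigr\|_{L^r(B)}<\eta .$$

*Proof.* Let $\rho$ be small and $\omega=\rho^\alpha$, with $1<\alpha<2$. For $1\le k\le m$, put $\mathcal G_k=\rho(\mathbb Z+k/m)$. Choose a smooth $\chi_k:\mathbb R^d\to[0,1]$ with gradient $O(1/\omega)$. It should vanish when some coordinate is within $\omega/2$ of $\mathcal G_k$, and equal one when all coordinates are at least $\omega$ away. The functions
$$w_k=\chi_k\prod_{l<k}(1-\chi_l),\qquad w_0=\prod_{l\le m}(1-\chi_l)$$
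sum to one. Let $c_k(q)$ be the center of the cell of the $k$th grid containing $q$. Define
$$\Pi_qf=\sum_{k=1}^m w_k(q)f(c_k(q),p),$$
and define $\Pi_p$ symmetrically.

We claim that $e=(1-\Pi_p)(1-\Pi_q)G$ satisfies $\nabla e\to0$ in $L^r(B)$. Outside the supports of $w_0(q)$ and $w_0(p)$,
$$e=\sum_{k,l\ge1}w_k(q)w_l(p)\bigl[G(q,p)-G(c_k(q),p)-G(q,c_l(p))+G(c_k(q),c_l(p))\bigr].$$
The bracket is $O(\rho^2)$ and its gradient is $O(\rho)$. Hence $\nabla e=O(\rho^2/\omega)\to0$ there.

Elsewhere $\nabla e=O(1/\omega)$. At a point of $\operatorname{supp}w_0$, every grid is within $\omega$ of some coordinate. For small $\rho$, different grids require different coordinates. The exceptional set is therefore empty if $m>d$. Otherwise $m>2r$, and its measure in $B$ is $O((\omega/\rho)^m)$. Choosing $\alpha$ with $m(\alpha-1)>r\alpha$ proves the claim.

We may thus replace $G$ by $\Pi_qG+\Pi_p(1-\Pi_q)G$. This is a sum of $m$ terms $w(q)f(c(q),p)$ with $f\in C_c^\infty$, and $m$ terms with $q$ and $p$ exchanged.

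Consider a term of the first kind, and let $c^j$ be the finitely many relevant cell centers. Choose widely separated vectors $\beta_j$. Choose a smooth $b$ with $\nabla b=\beta_j$ near the part of $\operatorname{supp}w$ in cell $j$. With $g(p)=\sum_jf(c^j,p-\beta_j)$, the term equals $w(q)g(P)$ near $B$, where $P=p+\nabla b(q)$.

Let $h$ be smooth with $\partial_1^2h=g$. Then
$$w\,g(P)=\nabla(q_1w)\cdot\nabla\partial_1h(P)-\nabla^2h(P)\bigl[\nabla w,\nabla(q_1^2/2)\bigr].$$
Replace the two directional derivatives by difference quotients of step $\zeta$. These converge in $C^1$ near $B$. The result is a sum of five functions $g_i(p+\nabla b_i(q))$, with
$$b_i-b\in\{0,\ \zeta q_1w,\ \zeta w,\ \zeta q_1^2/2,\ \zeta w+\zeta q_1^2/2\}.$$

The time-$s$ flow of each such function is a drift with potential $sg_i$, conjugated by a fixed kick. Composing the $5m$ flows and merging adjacent kicks gives length $10m+1$. The terms of the second kind give another $10m+1$. The composition is null at $s=0$, where the velocities add. ∎

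Now fix $\varepsilon>0$ and a small $t_0\le1/8$ with $C_0t_0<\varepsilon$. Take $\Omega'$ from Lemma 4, then $\kappa_0$ from Lemma 2, and then $\Sigma_0$ and the motion $z_i$ from Lemma 4. Let $\eta$ be much smaller than the least distance between the moving cubes.

Divide $[t_0,T]$ into equal intervals on which all $z_i$ and $\dot z_i$ vary by less than $\eta$. On one such interval, let $w_i=(w_i^q,w_i^p)$ be the mean velocity of cube $i$. Let $B_i$ be the closed $3\eta$-neighborhood of that cube at the start of the interval.

The sets $B_i$ are disjoint, so some $G\in C_c^\infty$ has $\mathbf J\nabla G=(-w_i^q,w_i^p)$ on $B_i$. Apply Lemma 7 on $\bigcup_iB_i$, and write $u=\partial_sA_s|_{s=0}$.

Having fixed these finitely many words, subdivide the intervals into steps of a small length $\tau$. Let $\beta(t)\in[0,2]$ be a rescaled smooth profile with period $\tau/2$ and mean one. Choose it to vanish near $t_0+\frac\tau2\mathbb Z$ and to satisfy $\|\beta-1\|_{L^r(t_0,T)}<\eta$. Starting from $\tilde z_i=z_i(0)$ and $s=0$ on $[0,t_0]$, prescribe
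$$\begin{aligned}\dot{\tilde z}_i&=\beta\,(2w_i^q,0),&\dot s&=\beta&&\text{in the first half of each step},\\ \dot{\tilde z}_i&=\beta\,(0,2w_i^p),&\dot s&=-\beta&&\text{in the second half}.\end{aligned}$$
Then $0\le s\le\tau/2$, $s$ returns to zero after every step, and
$$\dot{\tilde z}_i+\dot s\,(-w_i^q,w_i^p)=\beta w_i.\tag{10}$$

Choose $\delta\ll\tau$, and change each $w_i$ by $O(\delta/\tau)$ so that $\tau w_i\in\delta\mathbb Z^n$. Let $\Sigma$ be the union of the intervals $\delta[k-a,k+a]$ contained in $\Sigma_0$. For small $\delta$ and $a$ near $1/2$, we still have $|I\setminus\Sigma|<\kappa_0$.

Let the pixels of $\Sigma^n$ in cube $i$ follow $\tilde z_i$. They stay in the corresponding sets $B_i$ and form a zigzag. Its cost $c$ is at most 3 for $d\ge2$, and is bounded in Appendix B for $d=1$. Take $Z$ from Lemma 6 and put
$$\Theta_t=A_{s(t)}\circ Z_t .$$
The words $A$ are switched on and exchanged during pauses with $s=0$.

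On the relevant compact set, $DA_s=\mathbf I+O(\tau)$ and $\partial_sA_s=u+O(\tau)$. For $x$ in a pixel of cube $i$, (10) therefore gives
$$\partial_t\Theta_t(x)=\beta w_i+\dot s\,(u-\mathbf J\nabla G)(Z_t(x))+O(\tau+\delta/\tau).$$
Since $Z_t$ preserves volume, the middle term has $L^r$ norm at most $2\eta$ over the pixels at each time.

Choosing $\eta$, $\tau$ and $\delta$ in this order, we make the velocities $L^r$-close, and the positions uniformly close, to those of the rigid cubes. By (6), $\mathcal L_1(\Theta;\Omega'\cap\Sigma^n)<2\varepsilon$. Lemma 2 now gives a `SympFlow` $\psi=\Theta\circ E$, idle near zero, with
$$\mathcal L_1(\psi)<3\varepsilon\qquad\text{and length }20m+2c+26 .$$

### Step 6: Prescribing the Hamiltonian and concluding the proof

By uniform approximation we may assume that $F$ is smooth. Choose a new compact neighborhood $\Omega'$ with $\mathcal L_1(\psi;\Omega')<3\varepsilon$. Enlarge $I$ so that $\psi_t^{-1}(\Omega)\subset I^n$ for all $t$, and put
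$$f(t,y)=(F-\mathcal H(\psi))(t,\psi_t(y)).$$

Let $t_1$ be small, with $\psi$ idle until $t_1$. Divide $I$ into $N$ equal intervals, and shorten each by $g$ at its right end. Call their union $\Sigma$, and let $x_j$ be the centers of the cubes of $\Sigma^n$.

A kick $U$ makes the $p$-projections of these cubes disjoint. Choose cutoffs $\chi_j(p)\in[0,1]$ with disjoint supports, equal to one near those projections. Let $b$ rise smoothly from 0 to 1 during $[2t_1,3t_1]$, and let $P_t$ be the drift with potential
$$\sum_j\chi_j(p)\int_0^tb(s)f(s,x_j)\,ds .$$
Put $\Xi_t=U^{-1}\circ P_t\circ U$, switching $U$ on during $[t_1,2t_1]$. This word fixes $\Sigma^n$ pointwise. Its Hamiltonian equals $b(t)f(t,x_j)$ on cube $j$, and is bounded everywhere by $\max_{[0,T]\times I^n}|f|$.

Apply Lemma 2 to $\psi\circ\Xi$ with $t_1$ in place of $t_0$, and set $\psi'=\psi\circ\Xi\circ E'$. Then
$$\mathcal L_1(\psi')\le3\varepsilon+C_0t_1 .$$
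For $t\le t_1$, we have $|\mathcal H(\psi')|\le C_0N^2g/t_1$ on $\Omega$. For $t\ge t_1$, (1) and volume preservation give
$$\int_\Omega|\mathcal H(\psi')-F|^r\,dx\le\int_{I^n}|\mathcal H(\Xi)-f|^r\,dy .$$
The last integrand is bounded. For $t\ge3t_1$ it is uniformly small on $\Sigma^n$ when $N$ is large, and $|I^n\setminus\Sigma^n|=O(Ng)$. Choosing $t_1$, $N$ and $g$ in this order gives $\mathcal L_1(\psi')+\mathcal L_2(\psi')<5\varepsilon$.

The word $\psi'$ has length $20m+2c+35$, and hence at most
$$10m+c+18\tag{11}$$
layers. For $d\ge2$ and $c=3$, this is $L_*$. Missing layers can be filled with zero potentials.

Finally, networks with one hidden layer and a smooth non-polynomial activation approximate any smooth function, together with its derivatives up to order two, uniformly on compact sets [18, Theorem 4.1]. At fixed depth, both losses are continuous under this convergence of the potentials. We may therefore replace all potentials by $\tanh$ networks. ∎

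## Appendix B. Proof of Theorem 1: one degree of freedom

It remains to bound the cost of the zigzag of Step 5 when $d=1$. We write $\Delta$ for the difference between any two labeled points.

**Lemma 8 (Order-preserving moves).** *Let $y,y'$ be smooth motions in the plane with the same momenta. Suppose that $\Delta q\,\Delta q'>0$ whenever $\Delta p=0$. Then their costs differ by at most 10. The same holds with $q$ and $p$ exchanged.*

*Proof.* Put $y^s=(1-s)y+sy'$. At a time $t_*$, group the labels into rows of equal momentum. For small cubes and $t$ near $t_*$, Lemma 1 gives words carrying $y^s(t)$ to $y^{s'}(t)$ for all $s,s'\in[0,1]$. They are null when $s=s'$.

Cover $[0,T]$ by finitely many such intervals, with only consecutive ones overlapping. Take a partition of unity $\alpha+(1-\alpha)$ subordinate to the unions of the odd and the even intervals. On odd intervals, use a first word to carry $y^0$ to $y^{\alpha(t)}$. On even intervals, use a second word to carry $y^{\alpha(t)}$ to $y^1$. Each word is null near the interior endpoints of its intervals and can be switched off there. Their composition carries $y$ to $y'$ at all times. ∎

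Call $y'$ *close* to $y$ if $|\Delta y'-\Delta y|_\infty<|\Delta y|_\infty$ for all pairs and times. In that case Lemma 8 applies from $(q,p)$ to $(q',p)$. It also applies from $(q',p)$ to $(q',p')$: if $\Delta q'=0$, closeness forces $|\Delta y|_\infty=|\Delta p|$, and hence $\Delta p\,\Delta p'>0$. The costs of close motions thus differ by at most 20.

We now simplify the zigzag in six stages. Let $N=\lfloor8T\ell_v\rfloor+1$.

1. Contract the pixel centers towards the center of their cube, first horizontally and then vertically. Since the cubes are disjoint, Lemma 8 applies both times. A word realizing the cube centers $\tilde z$ also realizes sufficiently small clusters around them. This stage costs at most 20.

2. For small $\eta$, the motion $\tilde z$ is close to the motion $z$ in (8). This costs 20.

3. Put $x_{jk}(t)=\Gamma_t^{-1}(z_{jk}(t))$. The motions $\Gamma_{it/N}(x_{jk}(t))$, $0\le i\le N$, join $x_{jk}$ to $z_{jk}$. By (7), differences of trajectories of $\Gamma$ satisfy $|\dot\Delta|\le(\ell_v+t_0\dot b)|\Delta|$. The coefficient has integral at most $1/4$ on any interval of length $T/N$. Since $\sqrt2(e^{1/4}-1)<1$, consecutive motions are close. This costs $20N$.

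4. By (9), $x_{jk}(t)$ stays in the fixed square $x_j+\rho[-a_3,a_3]^2$. A fixed kick, drift and kick carry neighborhoods of these squares to centers $c_j$ with widely separated momenta. This costs 3.

5. Consider the motions $c_j+\Gamma_{it/N}(x_{jk}(t))-\Gamma_{it/N}(x_j)$. Consecutive ones are close: within a block by the estimate in stage 3, and between blocks by the separation of the $c_j$. At a cost of $20N$ we reach $c_j+\rho\xi_k^j(t)$.

6. Add a tiny positive multiple of $k$ to each momentum. The new motion is close to the previous one, and by Lemma 3 its momenta are distinct at all times. This costs 20, and the final motion has cost at most 2.

The intermediate motions in stages 3–5 may be only $C^1$. Closeness is an open condition, so we replace them by smooth uniform approximations.

Altogether $c\le40N+65$. Since $m=2$, (11) is at most $320T\ell_v+143\le L_*$. ∎

## Appendix C. Proofs of the obstructions

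*Proof of (b)$\Rightarrow$(a) in Theorem 1.* Let $\mathcal L_1(\psi^k)\to0$. Along a subsequence, the residual tends to zero in $L^1(0,T)$ for almost every $x\in\Omega$. Apply Gronwall's inequality up to the first exit from the unit tube around the exact solution. It gives $\psi_t^k(x)\to\phi_t(x)$ for those $x$ and all $t$.

For continuous, compactly supported $f\ge0$, volume preservation gives
$$\int_\Omega f(\phi_t(x))\,dx=\lim_k\int_\Omega f(\psi_t^k(x))\,dx\le\int_{\mathbb R^n}f .$$
By a change of variables, $\det D\phi_t\ge1$ in the interior of $\Omega$. Continuity extends this to $\Omega$. ∎

*Proof of Theorem 2.* Fix $x\ne y$ and let $\Delta(t)=\psi_t(x)-\psi_t(y)$. Give each shear its own time variable. This extends $\Delta$ to a continuous, nowhere vanishing function on $[0,T]^{2L}$.

The change of its argument along the diagonal equals the change along the edge path that raises the times in the order of application. Along each edge, the later shears are the identity, so $\Delta$ stays on a horizontal or vertical line and turns by less than $\pi$. The total change of $\arg\Delta$ is therefore less than $2\pi L$ in absolute value.

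Let $e=\partial_t\psi-\mathbf J\psi$. Then
$$\left|\frac{d}{dt}\arg\Delta+1\right|\le\frac{|e(t,x)|+|e(t,y)|}{|\Delta|}.$$
Since $\psi_t$ preserves area, comparison with a disc of area $|\Omega|$ gives
$$\int_\Omega\frac{dy}{|\psi_t(x)-\psi_t(y)|}\le2\sqrt{\pi|\Omega|}.$$
Integrating over $t$, $x$ and $y$, we obtain
$$|\Omega|^2(T-2\pi L)\le4\sqrt{\pi|\Omega|}\int_0^T\!\!\int_\Omega|e|\,dx\,dt .$$
This is the claim for $r=1$. Jensen's inequality gives it for all $r$. ∎
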